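\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Homogenization and temporal variations for the fractional stochastic
heat equation with an oscillating noise coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stochastic heat equation on the line with fractional Laplacian of
order $\alpha\in(1,2]$, zero initial value and noise $\sigma(u/\eps)\dot W$,
where $\dot W$ is space-time white noise and $\sigma$ is positive, Lipschitz,
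periodic and not constant. As $\eps\to0$, the solution converges in law to the
solution of an equation with additive noise. The effective variance tends to
the geometric mean of $\sigma^2$ as $\alpha\to1$. The proof rests on the
synchronization of solutions modulo the period, and we find the exact
time-averaged rate at which their noise coefficients merge. We then compute the
limits of the temporal variations when the mesh and $\eps$ go to zero together.
The drift estimator built on the renormalized quadratic variation is consistent
whatever the relative speed. The one built on the variation of order
$\frac{2\alpha}{\alpha-1}$ converges to a value that is too large when $\eps$
is much smaller than the observed increments.
\end{abstract}

{\bf 2020 AMS Classification Numbers:} 60H15, 35B27, 60F05, 62M05.

\vskip0.2cm
{\bf Key Words and Phrases:} stochastic heat equation, fractional Laplacian,
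homogenization, synchronization by noise, power variation, parameter
estimation.

\section{Introduction}

The object of this paper is the equation
\begin{equation}\label{eq}
\frac{\partial u^\eps_\theta}{\partial t}(t,x)
=-\theta(-\Delta)^{\frac\alpha2}u^\eps_\theta(t,x)
+\sigma\Big(\frac{u^\eps_\theta(t,x)}{\eps}\Big)\dot W(t,x),
\qquad t\ge0,\ x\in\R,
\end{equation}
started from $u^\eps_\theta(0,\cdot)=0$. Here $W$ is a space-time white noise,
$\alpha\in(1,2]$ and $\theta,\eps>0$. Throughout the paper we assume that
\begin{equation}\label{A}
\sigma \mbox{ is Lipschitz, strictly positive and periodic, with smallest
period } 1.
\end{equation}
Set $H=\frac{\alpha-1}{2\alpha}$, $p=\frac1H$ and $t_i=\frac iN$. For a fixed
point $x$, consider the two temporal variations
\begin{equation}\label{VU}
V_N=N^{-\frac1\alpha}\sum_{i=0}^{N-1}
\big(u^\eps_\theta(t_{i+1},x)-u^\eps_\theta(t_i,x)\big)^2,\qquad
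U_N=\sum_{i=0}^{N-1}
\big|u^\eps_\theta(t_{i+1},x)-u^\eps_\theta(t_i,x)\big|^p .
\end{equation}
Olivera and Tudor \cite{OT} studied them for a fixed Lipschitz noise
coefficient. They showed that $V_N$ and (for even integers $p$) $U_N$ converge
to multiples of the time integrals of the second and $p$th powers of the
coefficient, with the same bound on the error. They deduced two consistent
estimators of $\theta$. Their method freezes the coefficient during a time step,
so it needs the typical increment $N^{-H}$ to be small compared with the scale
$\eps$ on which the coefficient varies. Since $H\le\frac14$, this is a severe
requirement: for $\alpha=\frac32$, a million observations only give
$N^{-H}=0.1$. We ask what $V_N$ and $U_N$ measure when the observations do not
resolve the coefficient, and whether the two estimators survive.

The other works that we know on temporal variations with multiplicative noise
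also keep the coefficient fixed. See \cite{PoTr} for the standard Laplacian,
\cite{LSY} for the fractional one, \cite{LHY} for space-time fractional
equations and real powers, and \cite{Chong} for central limit theorems with
spatially correlated noise. Our question requires the homogenization of
(\ref{eq}), for which we know of no earlier result. For the diffusion
$dX=\sigma(X/\eps)dB$, the effective variance is the harmonic mean of
$\sigma^2$, see \cite{BLP}. For stochastic heat equations, \cite{HK} treats
linear equations that oscillate in the space variable, and \cite{Xu} treats a
periodic drift with additive noise on a bounded interval. By scaling, our
problem is one of long time behavior on the whole line. The ergodic theory of
multiplicative equations in infinite volume has been developed under a
dissipative drift \cite{SZZ}, or for weak noise in a transient setting
\cite{GL}, \cite{JKKM}. Equation (\ref{eq}) has no drift term of this kind, and
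its underlying stable process is recurrent.

Under (\ref{A}), with no smallness condition, we obtain the following results.
\begin{itemize}
\item For $\eps=\theta=1$, the solution modulo $1$ approaches a stationary
field. The mean square distance between the two noise coefficients, averaged
over $[0,T]$, has the exact order $T^{-H(3-\alpha)}$ (Theorem \ref{t1}).
\item As $\eps\to0$, the field $u^\eps_\theta$ converges in law to the solution
of the linear equation whose noise has a certain variance $m_2$. Part of this
noise is independent of $W$ (Theorem \ref{t2}).
\item When $N\to\infty$ and $\eps\to0$, the limit of $V_N$ does not depend on
the relative speed, whereas $U_N$ has different limits for $\eps\gg N^{-H}$ and
for $\eps\ll N^{-H}$. The first estimator of \cite{OT} is always consistent.
The second one overestimates $\theta$ when $\eps\ll N^{-H}$ (Theorem \ref{t3}
and Section 5).
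\item The effective variance $m_2$ is within $C\sqrt{\alpha-1}$ of the
geometric mean of $\sigma^2$ (Theorem \ref{t4}).
\end{itemize}
We also show that, for oscillations of small amplitude, $m_2$ lies strictly
between the harmonic and the geometric means (Proposition \ref{p3}).

The main step is an inequality for the difference $w$ of two solutions
(Proposition \ref{p1}). It bounds the variance that the noise injects into $w$
by the \emph{first} moment of the spatial increments of $w$. A quadratic
quantity is thus controlled by a linear one, which forces the noise of $w$ to
die out. If $0\le w\le1$, this is the classical second moment argument for
clustering of recurrent interacting diffusions, see e.g.\ \cite{CG}. Our $w$ is
unbounded. We cut it into layers between consecutive integers, and we observe
that the interaction between the layers has a favorable sign. For Theorem
\ref{t4} we borrow a martingale and a parabolic equation from the work of
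Dunlap and Gu \cite{DGu} and of Dunlap and Graham \cite{DGr} on the
two-dimensional equation with logarithmically small noise.

Section 2 fixes the notation and states two lemmas. Synchronization is proved
in Section 3. Section 4 deals with the limit equation, the variations and the
effective variance, and Section 5 with the estimators. Kernel computations and
the proofs of three lemmas are gathered in Section 6 (the Appendix).

\section{Preliminaries}

We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$ and $\|\cdot\|$ for the
norm of $L^2(\R)$. For $a\in\R$, $d(a)$ is the distance from $a$ to $\Z$ and
$\{a\}$ is the fractional part. Unless otherwise stated, the positive constants
$c,C$ may depend on $\alpha$, on $\sigma$ and on the order of the moment under
consideration.

\subsection{The solution}

Let $G_t$ be the Green kernel, with Fourier transform $e^{-t|\xi|^\alpha}$, and
let $G_t=0$ for $t<0$. We will use the functions
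\begin{equation}\label{k}
k(t)=\|G_t\|^2=k(1)\,t^{2H-1},\qquad
K(t)=\int_0^tk(s)ds=\frac{k(1)}{2H}\,t^{2H},\qquad
h(a)=\|G_a-G_{a-1}\|^2,
\end{equation}
and $\Lambda(t,y)=\int_0^\infty\|G_a-G_{a-t}(\cdot-y)\|^2da$. As recalled in
the Appendix,
\begin{equation}\label{La}
\Lambda(t,0)=C_{0,\alpha}^2t^{2H},\qquad \Lambda(0,y)=C|y|^{\alpha-1},\qquad
C_{0,\alpha}^2=\int_0^\infty h(a)da=\frac{\Gamma(1/\alpha)}{\pi(\alpha-1)}.
\end{equation}

We first take $\eps=\theta=1$. We extend $W$ to all real times and denote its
filtration by $(\F_t)_{t\in\R}$. For $s\in\R$, let $u^{(s)}$ be the mild
solution started from zero at time $s$ (see \cite{Walsh}, \cite{DD}),
\begin{equation}\label{mild}
u^{(s)}(t,x)=\int_s^t\int_\R G_{t-a}(x-y)\,\sigma(u^{(s)}(a,y))\,W(da,dy),
\qquad t\ge s,
\end{equation}
and let $u=u^{(0)}$. The field $u^{(s)}$ is independent of $\F_s$. By
uniqueness, the joint law of these fields and of the noise is invariant under
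translations of $x$ and under simultaneous translations of $s$ and $t$. Since
$\sigma$ is bounded, Burkholder's inequality and (\ref{La}) give, for every
$q\ge1$ and uniformly in $s\le t,t'$,
\begin{equation}\label{hol}
\|u^{(s)}(t,x)-u^{(s)}(t',x')\|_q
\le C\big(|t-t'|^H+|x-x'|^{\frac{\alpha-1}2}\big).
\end{equation}
The general case reduces to this one. Indeed, a change of variables in
(\ref{mild}) gives the identity in law between random fields
\begin{equation}\label{scal}
u^\eps_\theta(t,x)\overset{(law)}{=}
\eps\,u\big(T_\eps t,(T_\eps/\theta)^{\frac1\alpha}x\big),
\qquad\mbox{where }\ \eps\,T_\eps^H=\theta^{-\frac1{2\alpha}} .
\end{equation}

\subsection{Two useful properties of the solution}

Fix $S\ge0$. For $t\ge0$, set
\[
w=u^{(-S)}-u,\qquad \eta=\sigma(u^{(-S)})-\sigma(u).
\]
We also put $\eta=\sigma(u^{(-S)})$ for times in $[-S,0)$ and $\eta=0$ before
$-S$. Then $\eta$ is bounded and
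\begin{equation}\label{w}
w(t,x)=\int_{-\infty}^t\int_\R G_{t-s}(x-y)\eta(s,y)W(ds,dy),\qquad t\ge0 .
\end{equation}
The first lemma is a Tanaka formula for $w$ at integer levels. It comes from
the comparison principle, in the spirit of the classical link \cite{CT} between
order preservation and $L^1$ contraction.

\begin{lemma}\label{l1}
Let $0\le t_0<t_1$ and $j\in\Z$. The process
$P^j_s=\big(G_{t_1-s}*(w(s,\cdot)-j)_+\big)(0)$, $s\in[t_0,t_1]$, has a
continuous version, and
\[
P^j_s=P^j_{t_0}+\int_{t_0}^s\int_\R G_{t_1-a}(y)1_{\{w(a,y)>j\}}\eta(a,y)
W(da,dy)-A^j_s,
\]
where $A^j$ is adapted, continuous and nondecreasing, with $A^j_{t_0}=0$.
\end{lemma}

The second lemma is a standard support property of nondegenerate martingales.

\begin{lemma}\label{l2}
For every $\delta>0$ there is $c_\delta>0$ such that, for all $t\ge0$ and all
$\F_t$-measurable random variables $b$,
\[
P\big(d(u(t+1,0)-b)<\delta\ \big|\ \F_t\big)\ge c_\delta .
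\]
\end{lemma}

Both lemmas are proved in the Appendix.

\section{Synchronization modulo the period}

We measure the distance between the two solutions by
\[
\rho(t)=\E\,\eta(t,0)^2,\qquad
f(t)=\E\big[\{w(t,0)\}(1-\{w(t,0)\})\big].
\]
Notice that $d(a)^2\le\{a\}(1-\{a\})\le d(a)\wedge\frac14$. No constant in this
section depends on $S$.

\subsection{The difference of two solutions}

\begin{prop}\label{p1}
Let $t\ge0$, $\tau>0$ and $\nabla_yw(t)=w(t,y)-w(t,0)$. Then
\begin{equation}\label{key}
f(t+\tau)+\int_t^{t+\tau}k(t+\tau-s)\rho(s)ds
\le f(t)+\frac12\int_\R G_{2\tau}(y)\,
\E\big[|\nabla_yw(t)|\wedge|\nabla_yw(t)|^2\big]dy .
\end{equation}
\end{prop}

\pf Define the layers $\psi_j(a)=(a-j)_+-(a-j-1)_+$. They satisfy
$0\le\psi_j\le\psi_{j-1}\le1$ and
\begin{equation}\label{lay}
\sum_{j\in\Z}\psi_j(a)(1-\psi_j(a))=\{a\}(1-\{a\}),\qquad
\sum_{j\in\Z}(\psi_j(a)-\psi_j(b))^2\le|a-b|\wedge|a-b|^2 .
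\end{equation}
The inequality holds because the numbers $|\psi_j(a)-\psi_j(b)|$ are at most
$1\wedge|a-b|$ and add up to $|a-b|$.

Apply Lemma \ref{l1} with $t_0=t$ and $t_1=t+\tau$, and put
\[
\Psi^j_s=P^j_s-P^{j+1}_s=\big(G_{t_1-s}*\psi_j(w(s,\cdot))\big)(0).
\]
Then $0\le\Psi^j\le\Psi^{j-1}\le1$ and $d\Psi^j=dM^j-dA^j+dA^{j+1}$, where
\[
M^j_s=\int_t^s\int_\R G_{t_1-a}(y)1_{\{j<w(a,y)\le j+1\}}\eta(a,y)W(da,dy).
\]
By It\^o's formula,
\[
d\big[\Psi^j(1-\Psi^j)\big]+d\langle M^j\rangle
=(1-2\Psi^j)\,(dM^j-dA^j+dA^{j+1}).
\]
We sum over $-n\le j\le n-1$. For $|j|<n$, the total coefficient of $dA^j$ is
$2(\Psi^j-\Psi^{j-1})\le0$. The coefficients of $dA^n$ and $dA^{-n}$ are at
most $1$. The stochastic integrals are centered, so
\begin{equation}\label{sum}
\sum_{j=-n}^{n-1}\E\big[\Psi^j_{t_1}(1-\Psi^j_{t_1})+\langle M^j\rangle_{t_1}
\big]\le\sum_{j\in\Z}\E\big[\Psi^j_t(1-\Psi^j_t)\big]
+\E A^n_{t_1}+\E A^{-n}_{t_1}.
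\end{equation}
By stationarity in space,
$\E A^j_{t_1}=\E(w(t,0)-j)_+-\E(w(t_1,0)-j)_+$. Since $w$ is centered, the same
formula holds with negative parts. Hence $\E A^{\pm n}_{t_1}\to0$. By
(\ref{lay}) and monotone convergence, the left-hand side of (\ref{sum}) tends to
the left-hand side of (\ref{key}). Finally, writing $\psi_j^y=\psi_j(w(t,y))$,
\[
\Psi^j_t(1-\Psi^j_t)=\int_\R G_\tau(y)\psi_j^y(1-\psi_j^y)dy
+\frac12\int_{\R^2}G_\tau(y)G_\tau(y')(\psi_j^y-\psi_j^{y'})^2dydy' .
\]
We sum over $j$, and conclude by (\ref{lay}) and stationarity in space. \qed

By (\ref{hol}), the right-hand side of (\ref{key}) is at most
$\frac14+C\tau^H$. Since $k$ is decreasing, we get for all $t\ge0$ and
$\tau\ge1$
\begin{equation}\label{first}
\int_t^{t+\tau}k(t+\tau-s)\rho(s)ds\le C\tau^H,\qquad
\int_t^{t+\tau}\rho(s)ds\le C\tau^{1-H}.
\end{equation}
So $\rho$ is small on average over every long interval. We now pass from $\rho$
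to $f$, and from averages to fixed times.

\begin{prop}\label{p2}
As $t\to\infty$, $f(t)$ converges to zero uniformly in $S\ge0$.
\end{prop}

\pf {\it Step 1.} We show that
\begin{equation}\label{win}
\sup_{S,t\ge0}\ \frac1L\int_t^{t+L}f(s)ds\to_{L\to\infty}0 .
\end{equation}
Fix $\delta\in(0,\frac12)$. Since $1$ is the smallest period, the number
\[
c_0=\min_{\delta\le a\le1-\delta}\ \max_b|\sigma(b+a)-\sigma(b)|
\]
is positive. On the event $\Omega_t=\{d(w(t,0))\ge\delta\}$, choose an
$\F_t$-measurable rational $b$ such that
$|\sigma(b+w(t,0))-\sigma(b)|>c_0/2$. Let
$\delta'=c_0/(12\,{\rm Lip}(\sigma))$. If moreover $d(u(t+1,0)-b)<\delta'$ and
$|w(t+1,0)-w(t,0)|<\delta'$, then $|\eta(t+1,0)|\ge c_0/4$. Thus, by Lemma
\ref{l2},
\[
c_{\delta'}P(\Omega_t)\le P\big(|w(t+1,0)-w(t,0)|\ge\delta'\big)
+P\big(|\eta(t+1,0)|\ge c_0/4\big).
\]
Chebyshev's inequality and (\ref{w}) give
\[
f(t)\le\delta+C_\delta\Big(\int_0^\infty h(a)\rho(t+1-a)da+\rho(t+1)\Big).
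\]
We average over an interval of length $L\ge1$ contained in $[0,\infty)$. We use
(\ref{first}) at positive times and the boundedness of $\rho$ at negative
times. The average of the last bracket is then at most
$CL^{-H}+C\int_0^\infty h(a)(1\wedge\frac aL)da$, which tends to zero. Since
$\delta$ is arbitrary, (\ref{win}) follows.

\smallskip
{\it Step 2.} Let $D(t)=\int_0^tk(t-s)\rho(s)ds$, and set $f=D=0$ at negative
times. By (\ref{w}),
\begin{align*}
\frac12\int_\R G_{2\tau}(y)\E|\nabla_yw(t)|^2dy
&=\E\,w(t,0)^2-\E\big[(G_\tau*w(t,\cdot))(0)^2\big]\\
&=\int_{-\infty}^t\big(k(t-s)-k(t+\tau-s)\big)\rho(s)ds .
\end{align*}
The times $s<0$ contribute at most $C(K(t+\tau)-K(t))$. We insert this in
(\ref{key}) and replace $t$ by $t-\tau$. Since
$K(t)-K(t-\tau)\le K(t)\tau/t$, we get for $0<\tau\le t$
\[
f(t)+D(t)\le f(t-\tau)+D(t-\tau)+C\tau\,t^{2H-1}.
\]
For $t\ge1$ we also have $f(t)+D(t)\le Ct^H$, by (\ref{first}). We use the
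first bound if $\tau\le t^{1-H}$ and the second one otherwise. Therefore, for
all $t\ge1$ and $\tau>0$,
\begin{equation}\label{mono}
f(t)+D(t)\le f(t-\tau)+D(t-\tau)+Ct^H\big(1\wedge\tau t^{H-1}\big).
\end{equation}

Let $n_\lambda$ be the density of the stable subordinator of index $2H$ at time
$\lambda$. Its Laplace transform is $z\mapsto e^{-\lambda z^{2H}}$. Comparing
Laplace transforms shows that $k$ is a constant multiple of
$\int_0^\infty n_\lambda d\lambda$. Hence $k*n_\lambda\le k$, and so
$D*n_\lambda\le D$, the convolutions being now in time. Moreover
$1\wedge a\le2(1-e^{-a})$, so that
$\int(1\wedge\tau z)n_\lambda(\tau)d\tau\le2\lambda z^{2H}$. Integrating
(\ref{mono}) against $n_\lambda(\tau)d\tau$, we obtain
\[
f(t)\le(f*n_\lambda)(t)+C\lambda\,t^{-H(1-2H)} .
\]
We have $n_\lambda(\tau)=L^{-1}n_1(\tau/L)$ with $L=\lambda^{1/(2H)}$.
Approximating $n_1$ in $L^1(\R)$ by step functions, we deduce from (\ref{win})
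that $\sup_{S,t}(f*n_\lambda)(t)\to0$ as $\lambda\to\infty$. It remains to let
$t\to\infty$ and then $\lambda\to\infty$. \qed

\subsection{The stationary field and the exact rate}

\begin{theorem}\label{t1}
Assume (\ref{A}) and let $\alpha\in(1,2]$.
\begin{enumerate}
\item For every $(t,x)\in\R^2$, $u^{(s)}(t,x)$ modulo $1$ converges in
probability, as $s\to-\infty$, to a random variable $u_*(t,x)\in\R/\Z$. The
field $u_*$ is adapted and stationary in space and time, and
$\E\,d(u(t,x)-u_*(t,x))^2\to0$ as $t\to\infty$. The law $\mu$ of $u_*(0,0)$ has
full support.
\item Let $\zeta=\sigma(u_*)$ and
$\rho_\infty(t)=\E|\sigma(u(t,x))-\zeta(t,x)|^2$. For $T$ large enough,
\begin{equation}\label{rate}
c\,T^{-\gamma}\le\frac1T\int_0^T\rho_\infty(t)dt\le C\,T^{-\gamma},
\qquad\gamma=\frac{(\alpha-1)(3-\alpha)}{2\alpha}.
\end{equation}
\end{enumerate}
\end{theorem}

\pf For $s'\le s\le t$, we have
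$\E\,d(u^{(s')}(t,x)-u^{(s)}(t,x))^2\le f(t-s)$, where $f$ corresponds to
$S=s-s'$. Both convergences in point 1 thus follow from Proposition \ref{p2}.
Stationarity follows from translation invariance. By Lemma \ref{l2}, every
closed arc of length $2\delta$ has $\mu$-measure at least $c_\delta$.

For point 2, write $\nabla_yw(t)=I_t(y)+J_t(y)$, where $I_t(y)$ and $J_t(y)$
are the contributions to (\ref{w}) of the times $s<0$ and $s\in[0,t]$,
respectively. By the kernel bound (\ref{grad}) of the Appendix, and by Fubini's
theorem and (\ref{La}),
\begin{equation}\label{IJ}
\E I_t(y)^2\le Cy^2t^{1-\frac3\alpha},\qquad
\int_0^T\E J_t(y)^2dt\le C|y|^{\alpha-1}\int_0^T\rho(s)ds .
\end{equation}

{\it The upper bound.} Let $T\ge1$, $R=\frac1T\int_0^T\rho(s)ds$ and
$\tau=T^{\frac{3-\alpha}2}\in[1,T]$. Since $\frac{3-\alpha}{2\alpha}<1$,
(\ref{IJ}) implies
\[
\frac1T\int_0^T\E|\nabla_yw(t)|dt
\le C|y|\,\tau^{-\frac1\alpha}+C|y|^{\frac{\alpha-1}2}\sqrt R .
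\]
We average (\ref{key}) over $t\in[0,T]$. Using
$\int G_{2\tau}(y)|y|dy=C\tau^{1/\alpha}$, we find
\[
\frac{K(\tau)}T\int_\tau^T\rho(s)ds\le C+C\tau^H\sqrt R .
\]
On the remaining interval, (\ref{first}) gives
$\frac{K(\tau)}T\int_0^\tau\rho(s)ds\le C\tau^{1+H}/T\le C$, because
\[
\frac{3-\alpha}2\,(1+H)=1-\frac{3(\alpha-1)^2}{4\alpha}\le1 .
\]
Hence $\tau^{2H}R\le C+C\tau^H\sqrt R$, that is,
$R\le C\tau^{-2H}=CT^{-\gamma}$. As $S\to\infty$, $\rho(t)$ tends to
$\rho_\infty(t)$, and the upper bound follows.

\smallskip
{\it The lower bound.} Take $S=T\ge1$, $t\in[T,2T]$ and
$\ell=\delta\,T^{\frac{3-\alpha}{2\alpha}}$ with $\delta\in(0,1)$, so that
$\ell\le T^{1/\alpha}$. By (\ref{grad}) and since $\sigma$ is bounded above and
below, the bracket of the stochastic integral $I_t(\ell)$ lies between
$c\delta^2$ and $C\delta^2$. For every real $a$ we have $d(a)^2\ge a^2-4a^4$.
Consequently
\[
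\E\,d(I_t(\ell))^2\ge c\delta^2-C\delta^4=:c_1 ,
\]
and we fix $\delta$ so small that $c_1>0$. On the other hand,
\[
d(I_t(\ell))\le|J_t(\ell)|+d(w(t,\ell))+d(w(t,0)),
\]
so $c_1\le3\E J_t(\ell)^2+6f(t)$. We average over $t\in[T,2T]$. By Proposition
\ref{p2} and (\ref{IJ}), for large $T$,
\[
\frac1T\int_0^{2T}\rho(s)ds\ge c\,\ell^{1-\alpha}\ge c\,T^{-\gamma}.
\]
Since $\rho(s)\le2\rho_\infty(s)+2\rho_\infty(s+T)$, this is the lower bound in
(\ref{rate}) at time $3T$. \qed

\begin{remark}\rm
The exponent has a simple heuristic meaning. At time $T$ the difference $w$
looks like a staircase with integer steps and slope of order
$T^{-\frac{3-\alpha}{2\alpha}}$, and its noise must create a fluctuation of
order one across each step. For $\alpha=2$ we get $\gamma=\frac14$. This is the
exponent found in \cite{BL} for two annihilating species on the line, whose role
is played here by the upward and downward steps.
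\end{remark}

\section{Homogenization and temporal variations}

For $q\ge1$ we set
\[
m_q=\int_{\R/\Z}\sigma^q\,d\mu=\E\,\zeta(0,0)^q .
\]
These numbers depend only on $\sigma$ and $\alpha$. Since $\mu$ has full
support and $\sigma$ is not constant, Jensen's inequality is strict:
\begin{equation}\label{jensen}
m_2>m_1^2,\qquad m_q>m_2^{q/2}\quad\mbox{for }q>2 .
\end{equation}
The field $\zeta$ inherits the bound (\ref{hol}), and we work with its
continuous version.

\subsection{The limit equation}

We begin with a law of large numbers.

\begin{lemma}\label{l3}
Let $q\ge1$. The following limits hold in $L^2(\Omega)$.
\begin{enumerate}
\item If $F\in L^1(\R^2)$, $T\to\infty$ and $L=L(T)$ is arbitrary, then
$\int F(s,y)\zeta(Ts,Ly)^qdsdy\to m_q\int F$. If $F$ vanishes for $s<0$, the
same is true with $\sigma(u)$ in place of $\zeta$.
\item If $N\to\infty$ and $\Delta=\Delta_N$ satisfies $N\Delta\to\infty$, then
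$\frac1N\sum_{i=1}^N\sigma^q(u(i\Delta,x))\to m_q$.
\end{enumerate}
\end{lemma}

\pf For $s<t$, the variable $\sigma^q(u^{(s)}(t,x))$ is independent of $\F_s$,
and its distance to $\zeta(t,x)^q$ in $L^2(\Omega)$ is at most
$C\rho_\infty(t-s)^{1/2}$. Hence
\[
\big|{\rm Cov}\big(\zeta(t,x)^q,\zeta(s,y)^q\big)\big|
\le C\rho_\infty(t-s)^{\frac12},\qquad
\|\sigma^q(u(t,x))-\zeta(t,x)^q\|_2\le C\rho_\infty(t)^{\frac12}.
\]
The function $\rho_\infty$ is bounded and tends to zero, by Theorem \ref{t1}.
Point 1 follows by dominated convergence. Point 2 follows because
$\frac1N\sum_{i=1}^N\rho_\infty(i\Delta)^{1/2}\to0$. \qed

We will also use the following form of the martingale central limit theorem.
Suppose that the fields $\Xi_n$ are predictable, and that
$Q_n=\int\Xi_n^2dsdy$ is bounded by a constant and converges in probability to
a number $Q$. Then
\begin{equation}\label{clt}
\int\Xi_n\,dW\to N(0,Q)\quad\mbox{in law.}
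\end{equation}
This is immediate from the identity
$\E\exp(i\lambda\int\Xi_ndW+\frac{\lambda^2}2Q_n)=1$.

\begin{theorem}\label{t2}
Assume (\ref{A}), and let $\alpha\in(1,2]$ and $\theta>0$. As $\eps\to0$, the
solution $u^\eps_\theta$ of (\ref{eq}) converges in law in
$C([0,\infty)\times\R)$, jointly with $W$, to the solution of
\[
\frac{\partial\bar u}{\partial t}=-\theta(-\Delta)^{\frac\alpha2}\bar u
+m_1\dot W+\sqrt{m_2-m_1^2}\;\dot W',\qquad\bar u(0,\cdot)=0,
\]
where $W'$ is a space-time white noise independent of $W$.
\end{theorem}

\pf The coefficient $\Xi_\eps=\sigma(u^\eps_\theta/\eps)$ is bounded uniformly
in $\eps$. So $u^\eps_\theta$ satisfies (\ref{hol}) uniformly in $\eps$, which
gives tightness for the locally uniform topology. A finite linear combination
of values of $u^\eps_\theta$ and of $W$ has the form
$\int(\phi\,\Xi_\eps+\chi)dW$, with deterministic
$\phi,\chi\in L^2([0,\infty)\times\R)$ that do not depend on $\eps$. By
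(\ref{scal}) and Lemma \ref{l3},
\[
\int(\phi\,\Xi_\eps+\chi)^2\to\int(m_1\phi+\chi)^2+(m_2-m_1^2)\int\phi^2
\quad\mbox{in probability.}
\]
The limit is the variance of the same combination of values of $\bar u$ and
$W$. We conclude by (\ref{clt}). \qed

\subsection{Quadratic and higher order variations with an arbitrary time step}

By (\ref{scal}), observing $u^\eps_\theta$ with mesh $\frac1N$ amounts to
observing $u$ with time step $T_\eps/N$, which may be small or large. For
$\Delta>0$ we therefore consider the normalized increments
\[
X_i=\Delta^{-H}\big(u((i+1)\Delta,x)-u(i\Delta,x)\big),\qquad i\ge0,
\]
and their stationary counterparts
\[
Y_i=\Delta^{-H}\int_{\R^2}\big(G_{(i+1)\Delta-s}(x-y)-G_{i\Delta-s}(x-y)\big)
\zeta(s,y)W(ds,dy),\qquad i\in\Z .
\]
All their moments are bounded uniformly in $i$ and $\Delta$. We put
$\mathcal V_q(\Delta)=\E|Y_0|^q$, and we denote by $Z$ a standard normal
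variable.

\begin{theorem}\label{t3}
Assume (\ref{A}), and let $\alpha\in(1,2]$ and $q\ge1$. If $N\to\infty$ and
$\Delta=\Delta_N$ satisfies $N\Delta\to\infty$, then
\begin{equation}\label{lln}
\E\Big|\frac1N\sum_{i=0}^{N-1}|X_i|^q-\mathcal V_q(\Delta)\Big|\to0 .
\end{equation}
Moreover, $\mathcal V_2(\Delta)=C_{0,\alpha}^2m_2$ for every $\Delta>0$, while
\begin{equation}\label{ends}
\lim_{\Delta\to0}\mathcal V_q(\Delta)=C_{0,\alpha}^q\E|Z|^q\,m_q,\qquad
\lim_{\Delta\to\infty}\mathcal V_q(\Delta)=C_{0,\alpha}^q\E|Z|^q\,m_2^{q/2}.
\end{equation}
\end{theorem}

\pf Let $e_i=\|X_i-Y_i\|_2$, and set $\rho_\infty=m_2$ at negative times. By
the It\^o isometry and the scaling of $G$,
\[
e_i^2=\int_0^\infty h(a)\rho_\infty\big((i+1-a)\Delta\big)da
\le C\sup_{t\ge i\Delta/2}\rho_\infty(t)+C\int_{i/2}^\infty h(a)da .
\]
For every $\delta>0$, this tends to zero uniformly in $i\ge\delta N$. Hence
$\bar e=\frac1N\sum_{i<N}e_i\to0$. By the moment bounds and the Cauchy--Schwarz
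inequality, $\E\big||X_i|^q-|Y_i|^q\big|\le Ce_i$. Next, $X_i$ is independent
of $\F_0$ and $Y_{-1}$ is $\F_0$-measurable. In the same way, we get
\[
\big|{\rm Cov}(|Y_i|^q,|Y_{-1}|^q)\big|
=\big|{\rm Cov}(|Y_i|^q-|X_i|^q,|Y_{-1}|^q)\big|\le Ce_i .
\]
Since $(Y_i)$ is stationary, the left-hand side of (\ref{lln}) is at most
$C\bar e+C(\frac1N+\bar e)^{1/2}$. This proves (\ref{lln}).

The value of $\mathcal V_2$ is given by the isometry and (\ref{La}). For
(\ref{ends}), take $x=0$ and write
\[
Y_0=\int_{\R^2}\big(G_{1-s}(y)-G_{-s}(y)\big)\,
\zeta(\Delta s,\Delta^{\frac1\alpha}y)\,W_\Delta(ds,dy),
\]
where $W_\Delta$ is the rescaled white noise. As $\Delta\to\infty$, Lemma
\ref{l3} and (\ref{clt}) show that $Y_0$ converges in law to
$N(0,C_{0,\alpha}^2m_2)$.

To treat $\Delta\to0$, fix $A>0$, restrict the integral to $s>-A$ and replace
$\zeta(\Delta s,\Delta^{1/\alpha}y)$ by $\zeta(-A\Delta,0)$. By the continuity
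of $\zeta$ in $L^2(\Omega)$, the mean square error is at most
$C\int_{A+1}^\infty h+o(1)$. The new variable is the product of
$\zeta(-A\Delta,0)$ and an independent centered Gaussian variable of variance
$\int_0^{A+1}h$. Letting $A\to\infty$, we see that $Y_0$ converges in law to
$C_{0,\alpha}\zeta(0,0)Z$, with $Z$ independent of $\zeta$. In both cases the
moments converge, by uniform integrability. \qed

\subsection{The effective variance}

We have no closed formula for $m_2$, but we can identify it in two regimes. The
first one is $\alpha\to1$. It involves the equation
\begin{equation}\label{pde}
\partial_v\varphi(v,b)=\tfrac12\,\varphi(v,b)\,\varphi''(v,b),\qquad
v\ge0,\ b\in\R/\Z,
\end{equation}
where primes denote derivatives in $b$. This is the decoupling flow of
\cite{DGu}, \cite{DGr}. On the circle it preserves $\int\log\varphi$, which is
the source of the geometric mean. The next lemma is proved in the Appendix.

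\begin{lemma}\label{l4}
Let $\varphi_0$ be smooth and $1$-periodic, with $0<a_0\le\varphi_0\le a_1$ and
$|\varphi_0'|\le a_2$. Then (\ref{pde}) has a global smooth solution with
initial value $\varphi_0$, and it satisfies the same bounds. As $v\to\infty$,
it converges uniformly to $\exp\int_0^1\log\varphi_0$. Moreover
\[
\int_0^\infty(1+v)\sup_b|\varphi''(v,b)|\,dv\le C(a_0,a_1,a_2).
\]
\end{lemma}

\begin{theorem}\label{t4}
Assume (\ref{A}). There is a constant $C$, depending only on $\min\sigma$,
$\max\sigma$ and ${\rm Lip}(\sigma)$, such that for every $\alpha\in(1,2]$
\[
\Big|m_2-\exp\int_0^1\log\sigma^2(b)\,db\Big|\le C\sqrt{\alpha-1}.
\]
\end{theorem}

\pf In this proof the constants do not depend on $\alpha$. Fix $\delta>0$. Let
$\varphi_0$ be a mollification of $\sigma^2$ with
$|\varphi_0-\sigma^2|\le\delta$, and let $\varphi$ be given by Lemma \ref{l4},
whose bounds are uniform in $\delta$. Put
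$\kappa(v)=\sup_b|\varphi''(v,b)|$. For $r>0$, define the probability density
$\nu_r=G_r^2/k(r)$ and the fields
\[
z_r(s,x)=(G_r*u(s,\cdot))(x),\qquad
\mathcal E_r(s,x)=\big(\nu_r*\sigma^2(u(s,\cdot))\big)(x)
-\varphi\big(K(r),z_r(s,x)\big).
\]
The process $a\mapsto z_{s-a}(a,x)$ is a continuous martingale on $[0,s]$. It
ends at $u(s,x)$, and its bracket has density
$k(s-a)\,(\nu_{s-a}*\sigma^2(u(a,\cdot)))(x)$. For $s\ge r$, It\^o's formula on
$[s-r,s]$ and (\ref{pde}) give
\begin{align}\label{ito}
\varphi_0(u(s,x))={}&\varphi\big(K(r),z_r(s-r,x)\big)+\mathcal M(x)\\
&+\frac12\int_0^r\varphi''\big(K(a),z_a(s-a,x)\big)\,
\mathcal E_a(s-a,x)\,k(a)da,\nonumber
\end{align}
where
\[
\mathcal M(x)=\int_{s-r}^s\int_\R\varphi'\big(K(s-a),z_{s-a}(a,x)\big)
G_{s-a}(x-y)\sigma(u(a,y))W(da,dy).
\]
We integrate (\ref{ito}) against $\nu_r(x)dx$ and subtract
$\varphi(K(r),z_r(s,0))$. The left-hand side becomes $\mathcal E_r(s,0)$, up to
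an error of at most $\delta$. By the stochastic Fubini theorem, the bound on
$\varphi'$ and (\ref{unif1}),
\[
\Big\|\int_\R\nu_r(x)\mathcal M(x)dx\Big\|_2^2
\le C\int_0^r\|\nu_r*G_a\|^2da\le Cr\sup\nu_r\le Cr^{2H}.
\]
By the isometry and (\ref{unif2}),
$\|z_r(s-r,x)-z_r(s,0)\|_2^2\le Cr^{2H}(1+r^{-2/\alpha}x^2)$. By (\ref{unif1}),
the integral of this bound against $\nu_r$ is at most $Cr^{2H}$. Finally,
$r^{2H}=2HK(r)/k(1)\le CHK(r)$.

Let $e(K(r))=\limsup_{s\to\infty}\|\mathcal E_r(s,0)\|_2$, which defines a
bounded function $e$ on $(0,\infty)$. The above estimates, stationarity in
space and Fatou's lemma yield
\[
e(v)\le\delta+C\sqrt{Hv}+\frac12\int_0^v\kappa(v')e(v')dv' .
\]
Since $\kappa$ is integrable, Gronwall's lemma gives
$e(v)\le C(\delta+\sqrt{Hv})$ for all $v>0$. We now take expectations in
(\ref{ito}), and let $s\to\infty$ and then $r\to\infty$. By Theorem \ref{t1} and
Lemma \ref{l4},
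\[
\Big|m_2-\exp\int_0^1\log\varphi_0\Big|
\le\delta+\frac12\int_0^\infty\kappa(v)e(v)dv\le C(\delta+\sqrt H).
\]
We conclude by letting $\delta\to0$. \qed

The second regime is that of small oscillations. It shows that, for every
$\alpha\in(1,2]$, $m_2$ is in general neither the harmonic nor the geometric
mean of $\sigma^2$.

\begin{prop}\label{p3}
Let $\alpha\in(1,2]$ and $\sigma^2=1+\lambda g$, where $g$ is Lipschitz, has
smallest period $1$ and satisfies $\int_0^1g=0$. As $\lambda\to0$,
\[
m_2=1-\beta_\alpha\lambda^2\int_0^1g^2+O(|\lambda|^3),\qquad
\beta_\alpha=\frac1{2H}\int_\R\frac{G_1(y)^2}{\Lambda(1,y)}dy,
\]
and $\frac12<\beta_\alpha<2^{-1/\alpha}$. In particular, for small
$\lambda\ne0$, $m_2$ is strictly larger than the harmonic mean of $\sigma^2$
and strictly smaller than its geometric mean.
\end{prop}

\pf For deterministic $\phi\in L^2([0,t]\times\R)$, let
$M_s=\int_0^s\int\phi\,\sigma(u)dW$ and $Q(s)=\int_s^t\|\phi(a,\cdot)\|^2da$.
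It\^o's formula for $e^{iM_s-Q(s)/2}$ gives
\begin{equation}\label{duh}
\E e^{iM_t}=e^{-\frac{Q(0)}2}-\frac\lambda2\int_0^t\int_\R e^{-\frac{Q(s)}2}
\phi(s,y)^2\,\E\big[e^{iM_s}g(u(s,y))\big]dyds .
\end{equation}
In particular, for all $\phi$ and $t$,
\begin{equation}\label{duh2}
\big|\E e^{iM_t}-e^{-Q(0)/2}\big|\le|\lambda|\sup|g| .
\end{equation}
Write $g(b)=\sum_\omega g_\omega e^{i\omega b}$, where
$\omega\in2\pi\Z\setminus\{0\}$ and $\sum|g_\omega|<\infty$. We use (\ref{duh})
with $\phi(s,y)=\omega G_{t-s}(y)$, so that $M_t=\omega u(t,0)$ and
$Q(t-r)=\omega^2K(r)$. Inside the integral we expand $g$ and apply (\ref{duh2})
to each term. With $s=t-r$, we get
\[
\E\big[e^{iM_s}g(u(s,y))\big]=\sum_{\omega'}g_{\omega'}
\exp\Big(-\frac12\int_0^s\|\omega G_{r+a}+\omega'G_a(\cdot-y)\|^2da\Big)
+O(|\lambda|),
\]
uniformly in all the parameters. Let $t\to\infty$ with $r$ fixed. If
$\omega'=-\omega$, the last integral tends to $\omega^2(\Lambda(r,y)-K(r))$.
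Otherwise it diverges, since $K(\infty)=\infty$. By dominated convergence and
Theorem \ref{t1}, uniformly in $\omega$,
\[
\int e^{i\omega b}\mu(db)=-\lambda g_{-\omega}\,\frac{\omega^2}2
\int_0^\infty\!\!\int_\R G_r(y)^2e^{-\frac{\omega^2}2\Lambda(r,y)}dydr
+O(\lambda^2)=-\lambda\beta_\alpha g_{-\omega}+O(\lambda^2).
\]
For the last equality we substituted $y=r^{1/\alpha}y'$ and integrated in
$r^{2H}$. Since $m_2=1+\lambda\int g\,d\mu$, the expansion follows from
Parseval's identity.

We have $\beta_\alpha=K(1)\int\nu_1(y)\Lambda(1,y)^{-1}dy$ with
$\nu_1=G_1^2/k(1)$. By (\ref{La2}), $\Lambda(1,y)$ is nondecreasing in $|y|$
and not constant. Thus $\beta_\alpha<K(1)/\Lambda(1,0)=2^{-1/\alpha}$. The
kernel $G_1$ is nonincreasing in $|y|$, so $G_1$ and $\Lambda(1,\cdot)$ are
negatively correlated under the law $G_1(y)dy$. This means that
\[
\int\nu_1(y)\Lambda(1,y)dy\le\int G_1(y)\Lambda(1,y)dy=\Lambda(2,0)=2K(1),
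\]
and Jensen's inequality gives $\beta_\alpha>\frac12$. The harmonic and
geometric means of $1+\lambda g$ have the same expansion as $m_2$, with $1$ and
$\frac12$ in place of $\beta_\alpha$. \qed

\section{Application to parameter estimation}

We return to (\ref{eq}). In this section (\ref{A}) holds, $\alpha\in(1,2]$,
$\theta>0$ and $x\in\R$ are fixed, and $\eps=\eps_N$ is any sequence tending to
zero. The exponent $p=\frac{2\alpha}{\alpha-1}$ need not be an integer. We set
$B_{0,\alpha}=C_{0,\alpha}^p\E|Z|^p$ and
\[
S_{N,q}=\frac1N\sum_{i=1}^N\sigma^q\big(u^\eps_\theta(t_i,x)/\eps\big).
\]

\subsection{The variations of the oscillating equation}

\begin{prop}\label{p4}
Let $V_N$ and $U_N$ be given by (\ref{VU}). As $N\to\infty$, we have in
$L^1(\Omega)$
\[
S_{N,q}\to m_q\quad(q\ge1),\qquad
V_N\to C_{0,\alpha}^2\,\theta^{-\frac1\alpha}\,m_2,
\]
and
\[
U_N\to B_{0,\alpha}\,\theta^{-\frac1{\alpha-1}}\times
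\begin{cases}
m_p&\mbox{if }\ \eps_NN^H\to\infty,\\
m_2^{p/2}&\mbox{if }\ \eps_NN^H\to0 .
\end{cases}
\]
\end{prop}

\pf Let $\Delta=T_\eps/N$. Then $N\Delta\to\infty$ and
$\Delta^H=\theta^{-\frac1{2\alpha}}/(\eps N^H)$. By (\ref{scal}) and
stationarity in space, $S_{N,q}$, $V_N$ and $U_N$ have the same laws as
\[
\frac1N\sum_{i=1}^N\sigma^q(u(i\Delta,x)),\qquad
\frac{\theta^{-\frac1\alpha}}N\sum_{i=0}^{N-1}X_i^2,\qquad
\frac{\theta^{-\frac1{\alpha-1}}}N\sum_{i=0}^{N-1}|X_i|^p .
\]
It suffices to apply Lemma \ref{l3} and Theorem \ref{t3}. \qed

\subsection{Estimation of the drift and anomality parameters}

When the noise coefficient $\sigma(\cdot/\eps)$ is known, the estimators of
\cite{OT} read
\[
\widehat\alpha_N=\frac{\log N}{\log(N^{1/\alpha}V_N/S_{N,2})},\qquad
\widehat\theta_{N,1}=\Big(\frac{V_N}{C_{0,\alpha}^2S_{N,2}}\Big)^{-\alpha},
\qquad
\widehat\theta_{N,2}=\Big(\frac{U_N}{B_{0,\alpha}S_{N,p}}\Big)^{-(\alpha-1)}.
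\]
Here $N^{1/\alpha}V_N$ is the plain sum of the squared increments, so that
$\widehat\alpha_N$ does not involve $\alpha$.

\begin{prop}\label{p5}
For every sequence $\eps_N\to0$, we have $\widehat\alpha_N\to\alpha$ and
$\widehat\theta_{N,1}\to\theta$ in probability. The estimator
$\widehat\theta_{N,2}$ is consistent if $\eps_NN^H\to\infty$. If
$\eps_NN^H\to0$, then
\[
\widehat\theta_{N,2}\to\theta\,\Big(\frac{m_p}{m_2^{p/2}}\Big)^{\alpha-1}>\theta
\quad\mbox{in probability.}
\]
\end{prop}

\pf The limits follow from Proposition \ref{p4}. The strict inequality is
(\ref{jensen}), since $p\ge4$. \qed

\begin{remark}\rm
\begin{enumerate}
\item The quadratic estimator does not need high frequency data. Take $\eps=1$
and any fixed time step $\Delta>0$. By (\ref{scal}), Lemma \ref{l3} and Theorem
\ref{t3}, in probability,
\[
\frac{\sum_{i=0}^{N-1}\big(u^1_\theta((i+1)\Delta,x)-u^1_\theta(i\Delta,x)
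\big)^2}{C_{0,\alpha}^2\Delta^{2H}\sum_{i=1}^N\sigma^2(u^1_\theta(i\Delta,x))}
\to_{N\to\infty}\theta^{-\frac1\alpha}.
\]
\item The order $2$ is the only one that is insensitive to the time step.
Indeed, $\zeta(0,0)$ is not constant, so the two limits in (\ref{ends}) differ
for every $q\ne2$.
\end{enumerate}
\end{remark}

\section{Appendix}

\subsection{Properties of the Green kernel}

The kernel $G_t$ is the symmetric $\alpha$-stable density. It is nonincreasing
in $|x|$, it has a finite first moment since $\alpha>1$, and
\[
G_s*G_t=G_{s+t},\qquad G_t(x)=t^{-\frac1\alpha}G_1(t^{-\frac1\alpha}x),\qquad
G_1(0)=\frac{\Gamma(1+1/\alpha)}{\pi}.
\]
In particular $k(t)=G_{2t}(0)$, which gives (\ref{k}), and $k(1)$ is bounded
above and below uniformly in $\alpha\in(1,2]$. We used the following further
facts.

\begin{itemize}
\item Expanding the square in the definition of $\Lambda$, we get
\begin{equation}\label{La2}
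\Lambda(t,y)=\int_0^\infty\big(G_a(0)-G_{a+t}(y)\big)da .
\end{equation}
This gives (\ref{La}) and the relations
$\Lambda(t,y)=t^{2H}\Lambda(1,t^{-1/\alpha}y)$ and $\Lambda(2t,0)=2K(t)$.

\item By Plancherel's identity,
$\|G_a(\cdot-y)-G_a\|^2=\frac1\pi\int(1-\cos\xi y)e^{-2a|\xi|^\alpha}d\xi$.
Therefore
\begin{equation}\label{grad}
c\,y^2a^{-\frac3\alpha}1_{\{|y|\le a^{1/\alpha}\}}
\le\|G_a(\cdot-y)-G_a\|^2\le C\,y^2a^{-\frac3\alpha}.
\end{equation}

\item With $\nu_r=G_r^2/k(r)$ and with constants that do not depend on
$\alpha\in(1,2]$,
\begin{gather}
\sup\nu_r\le Cr^{-\frac1\alpha},\qquad
\int_\R x^2\nu_r(x)dx\le Cr^{\frac2\alpha},\label{unif1}\\
\int_r^{2r}k(a)da+\int_0^\infty\|G_{2r+a}-G_{r+a}(\cdot-x)\|^2da
\le Cr^{2H}\big(1+r^{-\frac2\alpha}x^2\big).\label{unif2}
\end{gather}
By scaling, it suffices to take $r=1$. Then $\sup\nu_1=2^{1/\alpha}G_1(0)$ and
$\int x^2G_1^2dx=\frac{\alpha^2}{2\pi}\int|\xi|^{2\alpha-2}
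e^{-2|\xi|^\alpha}d\xi$. The first term in (\ref{unif2}) is at most $k(1)$, and
the second one equals
\[
\frac1{4\pi}\int_\R\frac{e^{-2|\xi|^\alpha}}{|\xi|^\alpha}
\big|e^{-|\xi|^\alpha}-e^{i\xi x}\big|^2d\xi
\le\frac1{2\pi}\int_\R e^{-2|\xi|^\alpha}
\big(|\xi|^\alpha+x^2|\xi|^{2-\alpha}\big)d\xi .
\]
\end{itemize}

\subsection{Proof of Lemma \ref{l1}}

We use the weak comparison principle \cite[Theorem 1.1]{CK}: for
$\alpha\in(1,2]$ and a Lipschitz coefficient, two solutions driven by the same
noise and with ordered bounded deterministic initial values remain ordered
almost surely. By conditioning, it applies to bounded $\F_s$-measurable values
prescribed at time $s$. By Gronwall's lemma, the solution at a later time is a
Lipschitz function of these values for the norm $\sup_x\|\cdot\|_2$. By
truncation, the principle thus extends to $\F_s$-measurable values with
uniformly bounded fourth moments.

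Since $\sigma$ is $1$-periodic, $u+j$ solves the same equation as $u$. Let
$v=\max(u^{(-S)},u+j)$. This field satisfies (\ref{hol}), and
\begin{equation}\label{max}
(w-j)_+=v-(u+j),\qquad 1_{\{w>j\}}\eta=\sigma(v)-\sigma(u).
\end{equation}
Put $\Pi_s=(G_{t_1-s}*v(s,\cdot))(0)$. Fix $t_0\le s<s'\le t_1$ and a partition
$(s_i)$ of $[s,s']$ with mesh $\delta$. On each interval $(s_i,s_{i+1}]$, let
$\tilde v$ be the solution started from $v(s_i,\cdot)$ at time $s_i$. By
comparison, $\tilde v(s_{i+1},\cdot)\ge v(s_{i+1},\cdot)$. Convolving with
$G_{t_1-s_{i+1}}$ and summing over $i$, we get
\[
\Pi_{s'}-\Pi_s\le\int_s^{s'}\int_\R G_{t_1-a}(y)\sigma(\tilde v(a,y))W(da,dy).
\]
For $a\in(s_i,s_{i+1}]$, both $\tilde v(a,y)$ and $v(a,y)$ are within
$C\delta^H$ of $(G_{a-s_i}*v(s_i,\cdot))(y)$ in $L^2(\Omega)$. This follows
from the boundedness of $\sigma$ for the first one and from (\ref{hol}) for the
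second one. Letting $\delta\to0$, we may therefore replace $\tilde v$ by $v$ in
the last inequality. For $u+j$ in place of $v$, the same relation holds with
equality. We subtract and use (\ref{max}). This shows that the process $A^j$
defined by the formula of the lemma satisfies $A^j_s\le A^j_{s'}$ almost
surely.

Finally, $P^j_s=\int G_1(y)\big(w(s,(t_1-s)^{1/\alpha}y)-j\big)_+dy$. So
(\ref{hol}) gives $\|P^j_s-P^j_{s'}\|_q\le C|s-s'|^H$ for every $q$. By
Kolmogorov's criterion, $P^j$ and $A^j$ have continuous versions. \qed

\subsection{Proof of Lemma \ref{l2}}

Consider the martingale $(G_{t+1-s}*u(s,\cdot))(0)$, $s\in[t,t+1]$, in the time
variable $v=K(1)-K(t+1-s)$. We obtain a continuous martingale
$(M_v)_{0\le v\le K(1)}$ that ends at $u(t+1,0)$. It satisfies
$d\langle M\rangle_v=a_vdv$ with $\min\sigma^2\le a_v\le\max\sigma^2$. After
adding an $\F_t$-measurable integer to $b$, we may assume $|b-M_0|\le1$. Let
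\[
\ell=\frac{b-M_0}{K(1)},\qquad R_v=M_v-M_0-\ell v,\qquad
\Phi_v=(\delta^2-R_v^2)_+ .
\]
On $\{\Phi_v>0\}$ we have $R_v^2=\delta^2-\Phi_v$. By It\^o's formula, the
drift of $\Phi_v^3$ is
\[
\Phi_v\big(12a_vR_v^2-3a_v\Phi_v+6\ell R_v\Phi_v\big)
\ge\Phi_v\big(12\delta^2\min\sigma^2-C_\delta\Phi_v\big)\ge-\lambda\Phi_v^3,
\]
for a large constant $\lambda$ depending on $\delta$. Hence
$\E[\Phi_{K(1)}^3|\F_t]\ge e^{-\lambda K(1)}\delta^6$. Since
$R_{K(1)}=u(t+1,0)-b$, the lemma holds with $c_\delta=e^{-\lambda K(1)}$. \qed

\subsection{Proof of Lemma \ref{l4}}

The maximum principle, applied to (\ref{pde}) and to the equation
$\partial_v\varphi'=\frac12(\varphi\varphi'')'$, shows that
$a_0\le\varphi\le a_1$ and $|\varphi'|\le a_2$. With these a priori bounds, the
existence of a global smooth solution is classical, see \cite{LSU}. Below, the
constants depend only on $a_0,a_1,a_2$.

Set $\chi=\varphi\varphi''$ and, with integrals over one period,
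\[
E_1=\int(\varphi')^2,\qquad E_2=\int\varphi(\varphi'')^2,\qquad
E_3=\int(\chi')^2 .
\]
Then $\partial_vE_1=-E_2\le-2cE_1$ by Poincar\'e's inequality. So
$E_1\le Ce^{-2cv}$ and $\int_0^\infty e^{cv}E_2dv\le C$. Since
$\partial_v\int\log\varphi=\frac12\int\varphi''=0$, the uniform convergence of
$\varphi$ to $\exp\int\log\varphi_0$ follows.

Next, we integrate by parts and use the bounds on $\varphi$ and $\varphi'$:
\[
\partial_vE_2=-E_3+\frac12\int\varphi''\,\frac{\chi^2}\varphi
=-E_3-\frac12\int\varphi'\Big(\frac{\chi^2}\varphi\Big)'
\le-\frac12E_3+CE_2 .
\]
Multiplying by $ve^{cv/2}$ and integrating, we get
$\int_0^\infty ve^{cv/2}E_3dv\le C$. The function $\chi(v,\cdot)$ vanishes
somewhere, so $\sup_b|\varphi''|\le C(E_2E_3)^{1/4}$. By H\"older's inequality
with exponents $4,4,2$,
\[
\int_0^\infty(1+v)\sup_b|\varphi''|\,dv
\le C\Big(\int_0^\infty(1+v)^2v^{-\frac12}e^{-\frac{3cv}4}dv\Big)^{\frac12}
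\le C .
\]
\qed

\end{document}
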